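# A Short Convergence Proof for Wright's Infeasible-Interior-Point Algorithm for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained analysis of Wright's path-following infeasible-interior-point algorithm for monotone linear complementarity problems, which uses one matrix factorization per iteration. If the problem has a solution, the complementarity gap converges Q-linearly, and a sufficiently large standard starting point gives an $O(n^2\ln(\mu_0/\epsilon))$ iteration bound. If the problem has a strictly complementary solution, the gap converges with Q-order 2. One elementary inequality supplies both the global and the local step bounds. The local analysis needs no auxiliary optimization problem and no error bound for systems of inequalities.

## 1 Introduction

Let $h\in\mathbb R^n$, and let $M$ be an $n\times n$ matrix, not necessarily symmetric, with $a^TMa\ge0$ for all $a$. The monotone linear complementarity problem asks for $z=(x,y)$ satisfying

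$$y=Mx+h,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

A solution $z^*$ is *strictly complementary* if $x^*+y^*>0$.

Building on Zhang [10] and on his own earlier method [7], Wright [8] gave an algorithm for (1) that starts from an infeasible point and has three properties: global Q-linear convergence, polynomial complexity when suitably initialized, and convergence with Q-order 2. These are Theorem 4.5, Theorem 4.6 and Corollary 6.5 of [8]. Their only hypothesis on the problem is that a strictly complementary solution exists.

The main difficulty is to show that the Newton step is of the order of the gap $\mu$, even when the solution is not unique and the limiting Jacobian is singular. The classical argument is due to Ye and Anstreicher [9] and was extended to infeasible iterates in [7]; see also Monteiro and Wright [3]. It estimates the small and large components of the step separately, treating the latter as the solution of an auxiliary quadratic program. This part of the proof in [8] is quoted from [7]. A second approach, that of Tseng [6], handles nonisolated solutions through error bounds on the distance from the iterates to the solution set. For (1), such bounds come from Hoffman's theorem [2]. The recent local analysis of E.-Nagy, Illés, Nesterov and Rigó [1], for a different algorithm, assumes a unique solution.

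In this paper, we prove all three results of [8] for the same algorithm, with a slightly better rate constant. Three observations shorten the proof.

* The Newton step can be compared with any point that satisfies $\hat y=M\hat x+h$, and *that point need not be nonnegative*. The point $(x,Mx+h)$ gives the global bound. An orthogonal projection of the iterate onto a fixed affine space gives the local bound, for all components at once. Neither a quadratic program nor Hoffman's theorem is needed.
* A single use of monotonicity bounds the iterates and their small components. The auxiliary sequence and the componentwise lower bounds of [8, Section 5] are unnecessary.
* One expansion of the products $x_iy_i$ serves for both kinds of step in the algorithm. It requires only a crude bound on the root that defines a safe step, in place of the series estimates of [8, Sections 3 and 4].

The closest precedent for our local argument is [6], and the idea of analyzing the step by means of a nearby solution should be credited there. We have not compared the two arguments line by line, and we claim no priority for individual estimates. The inequality in Lemma 3.2 is standard. The convex combination in Lemma 3.1 comes from [8, Lemma 3.2] and Potra [4], and the exponent $f$ in Theorem 6.2 comes from [8, Theorem 6.4]. Our contribution is the short complete proof, which quotes no result from these papers.

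The following assumption is in force throughout.

**Assumption 1** *Problem (1) has a solution.*

Only Sections 5 and 6 need the stronger one.

**Assumption 2** *Problem (1) has a strictly complementary solution.*

Section 2 states the algorithm and Section 3 collects the basic estimates. Section 4 proves linear convergence and the complexity bound. Section 5 bounds the fast step, and Section 6 deduces superlinear convergence.

We write $xy$ for the componentwise product, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. We set

$$\mu(z)=x^Ty/n,\qquad r(z)=y-Mx-h,$$

and abbreviate $\mu_k=\mu(z^k)$ and $r^k=r(z^k)$. The index $k$ is dropped when a single iteration is under discussion.

## 2 The Algorithm

The iterates stay in neighborhoods of the form

$$\mathcal N(\gamma)=\{z\ge0 \mid x_iy_i\ge\gamma\mu(z)\text{ for all } i\}.$$

At a point $z>0$, and for a centering parameter $\sigma\ge0$, the directions $d=(u,v)$ and $\bar d=(\bar u,\bar v)$ are defined by

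$$Mu-v=r,\qquad yu+xv=\sigma\mu e-xy, \tag{2}$$

$$M\bar u-\bar v=0,\qquad y\bar u+x\bar v=\sigma\mu e-xy. \tag{3}$$

These systems share a coefficient matrix, which does not depend on $\sigma$ and is nonsingular by Lemma 3.2. One factorization per iteration therefore suffices. For all scalars $\varphi$ and $\theta$,

$$r(z+\varphi d+\theta\bar d)=(1-\varphi)r. \tag{4}$$

A *safe step* chooses $\theta$ so that the gap is also multiplied by $1-\varphi$. Put

$$\tau=\frac{u^Tv}{n\mu},\qquad \eta=\frac{u^T\bar v+v^T\bar u}{n\mu},\qquad \delta=\frac{\bar u^T\bar v}{n\mu}\ge0 .$$

The condition $\mu(z+\varphi d+\theta\bar d)=(1-\varphi)\mu$ then reads

$$\delta\theta^2-b\theta+c=0,\qquad b=1-\sigma-\eta\varphi,\qquad c=\varphi(\sigma+\tau\varphi). \tag{5}$$

The step length is restricted to

$$0\le\varphi\le\min\Big(1,\ \frac{\sigma}{|\tau|},\ \frac1{8|\eta|},\ \frac9{512\,\delta}\Big), \tag{6}$$

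where terms with zero denominator are ignored.

**Lemma 2.1** *Let $\sigma\in[0,1/2]$. On the interval (6), the smallest root $\theta(\varphi)$ of (5) is real and continuous in $\varphi$, and $0\le\theta(\varphi)\le6\varphi$.*

*Proof.* By (6), we have $b\ge3/8$, $0\le c\le\varphi$ and $4\delta c\le9/128<b^2$. Whether or not $\delta=0$, the smallest root is $2c/(b+\sqrt{b^2-4\delta c})$, which lies in $[0,16\varphi/3]$. ∎

Fix parameters $\bar\gamma,\bar\sigma\in(0,1/2)$, $\rho\in(0,\bar\gamma)$ and $\bar\mu>0$. Along with $z$, the algorithm maintains a scalar $\lambda\in(0,\bar\gamma]$ such that $z\in\mathcal N(\bar\gamma+\lambda)$.

**Safe step calculation.** Choose $\sigma\in[\bar\sigma,1/2]$, solve (2) and (3), and put $z(\varphi)=z+\varphi d+\theta(\varphi)\bar d$. Return the largest $\tilde\varphi$ in the interval (6) such that $z(\varphi)\in\mathcal N(\bar\gamma+\lambda)$ for all $\varphi\in[0,\tilde\varphi]$.

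**Fast step calculation.** Solve (2) with $\sigma=\mu$. Return the largest $\tilde\varphi\in[0,1]$ such that, for all $\varphi\in[0,\tilde\varphi]$,

$$z+\varphi d\in\mathcal N(\bar\gamma+\bar\gamma\lambda),\qquad |\mu(z+\varphi d)-(1-\varphi)\mu|\le\lambda(1-\varphi)\mu. \tag{7}$$

Both maxima exist, because the conditions are closed and hold at $\varphi=0$.

**Algorithm.** Start from $z^0>0$ with $z^0\in\mathcal N(2\bar\gamma)$, and set $\lambda_0=\bar\gamma$. For $k=0,1,2,\dots$:

1. If $\mu_k\le\bar\mu$, do a fast step calculation. If it returns $\tilde\varphi\ge1-\rho$, set $\varphi_k=\tilde\varphi$, $z^{k+1}=z^k+\varphi_kd$ and $\lambda_{k+1}=\bar\gamma\lambda_k$.
2. If no fast step was accepted, do a safe step calculation. Set $\varphi_k=\tilde\varphi$, $z^{k+1}=z(\varphi_k)$ and $\lambda_{k+1}=\lambda_k$.

This is the algorithm of [8], whose quantities $\bar\gamma^{t_k}$ and $\gamma_k$ are our $\lambda_k$ and $\bar\gamma+\lambda_k$. The starting point used there is

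$$z^0=(\xi_xe,\xi_ye),\qquad \xi_x,\xi_y>0,\qquad \xi_y\ge\|h\|_\infty,\qquad \xi_y\ge\xi_x\|Me\|_\infty. \tag{8}$$

It lies in $\mathcal N(2\bar\gamma)$. Any other positive starting point is admissible once $\bar\gamma$ is small enough.

If $\varphi_k=1$, then $z^{k+1}$ solves (1) and the algorithm stops. Otherwise $\mu_{k+1}>0$, and the neighborhood condition gives $z^{k+1}>0$. Below, $z^k$ always denotes a nonterminal iterate, so $z^k>0$ and $z^k\in\mathcal N(\bar\gamma)$.

## 3 Technical Results

Let $z^*$ be any solution of (1), and define

$$\nu_k=\prod_{j<k}(1-\varphi_j),\qquad \xi=\frac{(x^0)^Ty^*+(y^0)^Tx^*}{n\mu_0},\qquad \omega=5+4\xi .$$

By (4), $r^k=\nu_kr^0$. The first lemma contains everything we need to know about the location of the iterates.

**Lemma 3.1** *Put $\tilde z^k=\nu_kz^0+(1-\nu_k)z^*$. Then*

$$\tfrac14\nu_k\mu_0\le\mu_k\le4\nu_k\mu_0, \tag{9}$$

$$(\tilde x^k)^Ty^k+(\tilde y^k)^Tx^k\le\omega n\mu_k . \tag{10}$$

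*Moreover, the iterates are bounded.*

*Proof.* Safe steps leave $\mu_k/\nu_k$ unchanged. The $j$-th accepted fast step has $\lambda=\bar\gamma^j\le2^{-j}$, so by (7) it multiplies this ratio by a factor between $1-2^{-j}$ and $(1-2^{-j})^{-1}$. Since

$$\prod_{j\ge1}(1-2^{-j})\ge\frac12\Big(1-\sum_{j\ge2}2^{-j}\Big)=\frac14,$$

we obtain (9).

The points $z$ and $\tilde z$ have the same residual $\nu r^0$. Hence $y-\tilde y=M(x-\tilde x)$, and $(x-\tilde x)^T(y-\tilde y)\ge0$. It follows that

$$\tilde x^Ty+\tilde y^Tx\le n\mu+\tilde x^T\tilde y=n\mu+n\mu_0\big(\nu^2+\nu(1-\nu)\xi\big)\le n\mu+4n\mu(1+\xi),$$

which is (10). Finally, $\tilde z\ge\nu z^0$, so (9) and (10) give $(x^0)^Ty+(y^0)^Tx\le4\omega n\mu_0$. As $z^0>0$, the iterates are bounded. ∎

At an iterate $z$, we measure directions in the norm

$$\|(a,b)\|_z^2=\sum_i\Big(\frac{y_i}{x_i}a_i^2+\frac{x_i}{y_i}b_i^2\Big).$$

The arithmetic-geometric mean and Cauchy–Schwarz inequalities give

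$$2\|ab\|_1\le\|(a,b)\|_z^2,\qquad |a^Tb'+b^Ta'|\le\|(a,b)\|_z\,\|(a',b')\|_z . \tag{11}$$

Every bound on a direction in this paper is derived from the next inequality.

**Lemma 3.2** *If $z>0$, $z\in\mathcal N(\bar\gamma)$ and $b=Ma$, then*

$$\|(a,b)\|_z\le\frac{\|ya+xb\|}{\sqrt{\bar\gamma\mu}} .$$

*Proof.* We have $\|(a,b)\|_z^2+2a^Tb=\sum_i(y_ia_i+x_ib_i)^2/(x_iy_i)$. Now use $a^Tb\ge0$ and $x_iy_i\ge\bar\gamma\mu$. ∎

Define the constants

$$\kappa=\max_i\frac{|r_i^0|}{y_i^0},\qquad K=7+2\kappa\omega .$$

**Lemma 3.3** *At every iterate, and for $\sigma\in[0,1/2]$,*

$$\|\bar d\|_z\le n\sqrt{\mu/\bar\gamma},\qquad \|d\|_z\le(K-6)\,n\sqrt{\mu/\bar\gamma}.$$

*Proof.* Since $\|\sigma\mu e-xy\|^2=\|xy\|^2-\sigma(2-\sigma)n\mu^2\le(n\mu)^2$, the first bound is Lemma 3.2 applied to $\bar d$.

For the second, note that $|r_i|\le\kappa\nu y_i^0\le\kappa\tilde y_i$. By (10), $\|xr\|\le\kappa\,\tilde y^Tx\le\kappa\omega n\mu$. The pair $(u,v+r)$ satisfies $v+r=Mu$ and $yu+x(v+r)=\sigma\mu e-xy+xr$. Therefore

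$$\|d\|_z\le\|(u,v+r)\|_z+\|(0,r)\|_z\le\frac{n\mu+\|xr\|}{\sqrt{\bar\gamma\mu}}+\frac{\|xr\|}{\sqrt{\bar\gamma\mu}}\le(1+2\kappa\omega)\,n\sqrt{\mu/\bar\gamma}.\qquad ∎$$

The last lemma of this section describes the effect of a step of either kind.

**Lemma 3.4** *Let $z\in\mathcal N(\gamma)$, $\sigma\ge0$ and $\gamma'\in[0,1]$. Let $z^+=z+(\Delta x,\Delta y)$, where $(\Delta x,\Delta y)=\varphi d+\theta\bar d$ and $s=\varphi+\theta\in[0,1]$. Put $E=\|\Delta x\,\Delta y\|_\infty$. Then*

$$|\mu(z^+)-(1-s)\mu|\le s\sigma\mu+E, \tag{12}$$

$$x_i^+y_i^+-\gamma'\mu(z^+)\ge(1-s)(\gamma-\gamma')\mu+(1-\gamma')s\sigma\mu-2E\quad\text{for all } i. \tag{13}$$

*Proof.* By (2) and (3), $x^+y^+=(1-s)xy+s\sigma\mu e+\Delta x\,\Delta y$. Averaging the components gives (12). Subtracting $\gamma'$ times this average from the $i$-th component, and using $x_iy_i\ge\gamma\mu$, gives (13). ∎

## 4 Linear Convergence and Polynomial Complexity

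We show that every safe step has length at least

$$\varphi_*=\frac{\bar\sigma\bar\gamma(1-2\bar\gamma)}{K^2n^2}.$$

Since $K\ge7$, we have $\varphi_*\le1/196$.

**Lemma 4.1** *If iteration $k$ takes a safe step, then $\varphi_k\ge\varphi_*$.*

*Proof.* By (11) and Lemma 3.3,

$$|\tau|\le\frac{K^2n}{2\bar\gamma},\qquad |\eta|\le\frac{Kn}{\bar\gamma},\qquad \delta\le\frac n{2\bar\gamma}.$$

Thus $\varphi_*|\tau|\le\bar\sigma\le\sigma$, $\varphi_*|\eta|\le1/14$ and $\varphi_*\delta\le1/196$. So $\varphi_*$ lies in the interval (6).

Let $\varphi\in[0,\varphi_*]$, and apply Lemma 3.4 to $z(\varphi)$ with $\gamma'=\gamma=\bar\gamma+\lambda\le2\bar\gamma$. Lemma 2.1 gives $\varphi\le s\le7\varphi<1$. Together with (11) and Lemma 3.3, it also gives

$$2E\le\big(\varphi\|d\|_z+6\varphi\|\bar d\|_z\big)^2\le\frac{\varphi^2K^2n^2\mu}{\bar\gamma}\le(1-2\bar\gamma)\varphi\bar\sigma\mu\le(1-\gamma)s\sigma\mu .$$

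By (13),

$$x_i(\varphi)y_i(\varphi)\ge\gamma\mu(z(\varphi))=\gamma(1-\varphi)\mu>0 .$$

No component of the continuous path $z(\varphi)$ vanishes on $[0,\varphi_*]$, so the path stays positive. Hence it stays in $\mathcal N(\gamma)$. ∎

**Theorem 4.2** *Under Assumption 1, for any starting point $z^0>0$ in $\mathcal N(2\bar\gamma)$, every iteration satisfies*

$$\mu_{k+1}\le(1-\varphi_*)\mu_k,\qquad \|r^{k+1}\|\le(1-\varphi_*)\|r^k\| .$$

*Proof.* A safe step multiplies both quantities by $1-\varphi_k\le1-\varphi_*$. By (4) and (7), an accepted fast step multiplies each by at most $(1+\lambda_k)\rho\le3/4$. ∎

**Theorem 4.3** *Let $z^*$ solve (1), and let $z^0$ be given by (8), so that*

$$\xi=\frac{\|x^*\|_1}{n\xi_x}+\frac{\|y^*\|_1}{n\xi_y}.$$

*For $0<\epsilon<\xi_x\xi_y$, the algorithm reaches $\mu_k\le\epsilon$ within*

$$\left\lceil\frac{(37+24\xi)^2}{\bar\sigma\bar\gamma(1-2\bar\gamma)}\;n^2\ln\frac{\xi_x\xi_y}{\epsilon}\right\rceil$$

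*iterations. For fixed $\bar\sigma$ and $\bar\gamma$, and for $\xi_x,\xi_y$ so large that $\xi=O(1)$, this is $O(n^2\ln(\xi_x\xi_y/\epsilon))$.*

*Proof.* By (8), $\|r^0\|_\infty\le3\xi_y$. Hence $\kappa\le3$ and $K\le37+24\xi$. Theorem 4.2 gives $\mu_k\le\xi_x\xi_y\exp(-k\varphi_*)$. ∎

The rate constant in [8, Theorem 4.5] is $1-\bar\varphi$, where

$$\bar\varphi=\frac{\bar\sigma\bar\gamma(1-2\bar\gamma)}{900\,n^2\,\big(2+(1+\xi)/\beta_L\big)^2}$$

for a certain $\beta_L\in(0,1]$. For the starting point (8), we have $K<30(3+\xi)$ and therefore $\varphi_*>\bar\varphi$. Theorem 4.2 thus includes that explicit rate.

## 5 Bounds for the Fast Step Components

From now on Assumption 2 holds, and $z^*$ is strictly complementary. The constants in $O(\cdot)$ may depend on the problem, the parameters, $z^0$ and $z^*$, but not on $k$.

We first find a point near the iterate that satisfies the equations in (1), though possibly not the inequalities.

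**Lemma 5.1** *For each iterate $z^k$ there is a point $\hat z=(\hat x,\hat y)$ with*

$$\hat y=M\hat x+h,\qquad \hat x\hat y=0,\qquad \|z^k-\hat z\|=O(\mu_k).$$

*Proof.* Let $B=\{i\mid x_i^*>0\}$, and let $N$ be its complement. Then $x_N^*=0$, $y_B^*=0$ and $y_N^*>0$. We have $\tilde x_i\ge\min(x_i^0,x_i^*)>0$ for $i\in B$, and $\tilde y_i\ge\min(y_i^0,y_i^*)>0$ for $i\in N$. So (10) shows that $y_B$ and $x_N$ are $O(\mu)$. By (9), so is $r=\nu r^0$.

Let $A$ be the fixed linear map $(a,b)\mapsto(b-Ma,\,a_N,\,b_B)$, and let $A^\dagger$ be its pseudoinverse. Put

$$\hat z=z-A^\dagger A(z-z^*).$$

Since $A(z-z^*)=(r,x_N,y_B)=O(\mu)$, we have $\|z-\hat z\|=O(\mu)$. Since $AA^\dagger A=A$, we have $A\hat z=Az^*$. That is, $\hat y=M\hat x+h$, $\hat x_N=0$ and $\hat y_B=0$. ∎

**Theorem 5.2** *Under Assumption 2, the solution $d$ of (2) at $z^k$ with $\sigma=\mu_k$ satisfies $\|d\|=O(\mu_k)$.*

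*Proof.* Take $\hat z$ from Lemma 5.1, and put $(a,b)=z+d-\hat z$. Both $z+d$ and $\hat z$ have zero residual, so $b=Ma$. From (2) and $\hat x\hat y=0$,

$$ya+xb=\mu^2e+xy-y\hat x-x\hat y=\mu^2e+(x-\hat x)(y-\hat y)=O(\mu^2).$$

By Lemma 3.1, some constant $R$ bounds all components of all iterates. Since $x_iy_i\ge\bar\gamma\mu$, the weights $y_i/x_i$ and $x_i/y_i$ are at least $\bar\gamma\mu/R^2$. Lemma 3.2 now gives

$$\|(a,b)\|\le\frac R{\sqrt{\bar\gamma\mu}}\,\|(a,b)\|_z\le\frac{R\,\|ya+xb\|}{\bar\gamma\mu}=O(\mu).$$

Hence $d=(a,b)+(\hat z-z)=O(\mu)$. ∎

## 6 Superlinear Convergence

By Theorem 5.2, there is a constant $C_1$ such that $\|uv\|_\infty\le C_1\mu_k^2$ in every fast step calculation. Put $C=4C_1+1$.

**Lemma 6.1** *A fast step calculation at iteration $k$ returns $\tilde\varphi\ge1-C\mu_k/\lambda_k$.*

*Proof.* We may assume $C\mu<\lambda$. Let $0\le\varphi\le1-C\mu/\lambda$, so that $\lambda(1-\varphi)\ge C\mu$. Apply Lemma 3.4 with

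$$\theta=0,\qquad \sigma=\mu,\qquad \gamma=\bar\gamma+\lambda,\qquad \gamma'=\bar\gamma+\bar\gamma\lambda .$$

Here $E\le C_1\mu^2$ and $\gamma-\gamma'\ge\lambda/2$.

The right-hand side of (12) is at most $(1+C_1)\mu^2\le\lambda(1-\varphi)\mu$. This is the second condition in (7), and it implies $\mu(z+\varphi d)>0$.

The right-hand side of (13) is at least $\frac12C\mu^2-2C_1\mu^2>0$. So every product $x_i^+y_i^+$ exceeds $\gamma'\mu(z+\varphi d)>0$ on the whole interval. By continuity $z+\varphi d$ stays positive, and the first condition in (7) follows. ∎

**Theorem 6.2** *Let Assumption 2 hold, and let $z^0>0$ lie in $\mathcal N(2\bar\gamma)$. There is an $\hat\epsilon>0$ such that every iteration with $\mu_k\le\hat\epsilon$ takes a fast step. Either the algorithm stops at a solution, or $\mu_k\to0$ superlinearly with Q-order 2, in the sense that*

$$\liminf_{k\to\infty}\frac{\ln\mu_{k+1}}{\ln\mu_k}\ge2 .$$

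*Proof.* Let $f=\ln\bar\gamma/\ln\rho\in(0,1)$. If $j$ fast steps have been accepted before iteration $k$, then $\nu_k\le\rho^j$. Using (9), we obtain

$$\lambda_k=\bar\gamma\,\rho^{fj}\ge\bar\gamma\,\nu_k^f\ge\bar\gamma\Big(\frac{\mu_k}{4\mu_0}\Big)^f .$$

Hence $\mu_k/\lambda_k=O(\mu_k^{1-f})$. We can therefore choose $\hat\epsilon\in(0,\bar\mu]$ so that $\mu_k\le\hat\epsilon$ implies $C\mu_k/\lambda_k\le\rho$. At such an iteration a fast step is calculated, and by Lemma 6.1 it is accepted. The same lemma and (7) give

$$\mu_{k+1}\le(1+\lambda_k)(1-\varphi_k)\mu_k\le 2C\mu_k^2/\lambda_k. \tag{14}$$

Suppose that the algorithm does not stop. By Theorem 4.2, $\mu_k\to0$. So (14) holds for all large $k$, and $\mu_{k+1}/\mu_k=O(\mu_k^{1-f})\to0$.

Put $\ell_k=\ln(1/\mu_k)$. Then $\ell_{k+1}-\ell_k\to\infty$, and hence $\ell_k/k\to\infty$. Since $\lambda_k\ge\bar\gamma^{k+1}$, inequality (14) yields

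$$\ell_{k+1}\ge2\ell_k-O(k).$$

Dividing by $\ell_k$ completes the proof. ∎

Theorems 4.2, 4.3 and 6.2 contain, respectively, Theorem 4.5, Theorem 4.6 and Corollary 6.5 of [8]. A textbook account of the classical analysis, in the setting of linear programming, can be found in [5].

## References

[1] M. E.-Nagy, T. Illés, Yu. Nesterov, and P. R. Rigó, *Interior-point algorithms for monotone linear complementarity problem based on different predictor directions*, arXiv:2507.22185, 2025.

[2] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[3] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[4] F. A. Potra, *An infeasible interior-point predictor-corrector algorithm for linear programming*, Tech. Rep. 26, Department of Mathematics, University of Iowa, June 1992.

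[5] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[6] P. Tseng, *Error bounds and superlinear convergence analysis of some Newton-type methods in optimization*, in Nonlinear Optimization and Related Topics, G. Di Pillo and F. Giannessi, eds., Kluwer, 2000. doi:10.1007/978-1-4757-3226-9_24.

[7] S. J. Wright, *An infeasible-interior-point algorithm for linear complementarity problems*, Math. Programming, 67 (1994), pp. 29–51.

[8] S. J. Wright, *A path-following infeasible-interior-point algorithm for linear complementarity problems*, Preprint MCS-P334-1192, Argonne National Laboratory, November 1992.

[9] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Math. Programming, 62 (1993), pp. 537–551.

[10] Y. Zhang, *On the convergence of an infeasible interior-point algorithm for linear programming and other problems*, Tech. Rep. 92-07, Department of Mathematics and Statistics, University of Maryland, Baltimore County, April 1992.
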